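\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{examplectd}{Example 1}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}

\title{\bfseries Measuring Bayesian Intelligence with Coarse Questions:\\
A Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smolin and Wilder show that coarse probability reports say little about which of two Bayesian agents is better informed. Their observer samples at one state, and an agent's internal experiment may change with the prompt. We determine how much of the difficulty is due to coarseness alone. Each agent reports truthfully and uses one experiment on $N$ states for all prompts. The observer knows the prior and the exact report distribution at every state, for every question with at most $K$ answers. For large $N$ and $2\le K\le N^{1/7}$, we show that the largest $\ell_1$-Wasserstein distance between the posterior distributions of two agents with identical data is of order $\min\{1,(\log N)/K\}$. In the same range, we construct agents with identical data whose payoffs in a bounded decision problem differ by at least a constant times the square of this quantity. As $N$ grows, plausible Blackwell dominance therefore guarantees actual dominance up to a vanishing payoff error if and only if $K/\log N\to\infty$.
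\end{abstract}

\section{Introduction}

Language models are often evaluated on questions with a handful of answers and then used for tasks with a vast number of them. This practice presumes that enough small questions reveal what a model knows. For a model with one fixed, coherent belief, they do: yes-or-no questions recover the probability of every state. A reasoning model, however, may reach a different belief in each run, and separate questions are answered by separate runs. The evaluator sees many low-dimensional images of a random belief and must decide whether they determine its distribution.

\citet{SW} provide a framework for this question. An agent observes the outcome of an internal experiment, applies Bayes' rule, and reports probabilities for the answers to a question. They call a ranking of two agents \emph{plausible} when some Blackwell-ordered experiments reproduce the observed reports. Their Theorem 2 implies that, if each answer is compatible with at least two states and all reports are interior, both rankings are plausible. They also caution that a plausible ranking need not be the actual one.

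Their observer has three handicaps. The experiment may depend on the prompt, all reports are sampled at one state, and the reports are coarse. Their constructions use signals that never occur at the sampled state, so one might expect the ambiguity to disappear once the first two handicaps are removed. We remove both. The agent uses the same experiment for all prompts, and the observer learns its report distribution at every state for every question with at most $K$ answers. With $N$ states, the remaining ambiguity is governed by
\begin{equation}\label{eq:alpha}
\alpha(N,K):=\min\Big\{1,\frac{\log N}{K}\Big\}.
\end{equation}

Our main result, Theorem~\ref{thm:lower}, is a lower bound. For large $N$ and $2\le K\le N^{1/7}$, we construct two agents who produce exactly the same data. Their posterior distributions are at distance at least of order $\alpha$, and their payoffs in one decision problem differ by at least order $\alpha^2$. Both gaps stay bounded away from zero when $K=O(\log N)$. Every signal occurs at every state, so the construction uses no hard exclusions and no unobserved signals.

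Theorem~\ref{thm:upper} shows where such constructions end. For all $N,K\ge2$, identical data force the posterior distributions to be within $O(\alpha)$. The distance in Theorem~\ref{thm:lower} is thus optimal up to a constant. Corollary~\ref{cor:order} draws the consequence for the intelligence order: as $N$ grows, plausible dominance certifies approximate dominance exactly when $K/\log N\to\infty$. The number of answers must be large compared with the number of \emph{bits} that describe a state, although it can be far smaller than the number of states.

Finally, Proposition~\ref{prop:few} shows that the dependence on $N$ comes from tasks with many actions. For a problem with $a$ actions and payoffs in $[-1,1]$, the data determine the agent's payoff to within $2\sqrt{\log a}/K$, whatever the size of the state space.

\subsection{Related Literature}

\paragraph{Identifying an Agent's Information.}
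The model and the notion of plausible dominance come from \citet{SW}. We compare experiments by their payoffs, following \citet{Blackwell} and, for approximate comparisons, \citet{LeCam}. \citet{Lu} identifies a distribution of posteriors from random choice between acts. Acts may pay a different amount in every state, whereas a question with $K$ answers reveals the expected payoff only of acts that are constant on its cells. \citet{CRT} study a different identification problem for language models, in which the responses are measurements of a latent truth.

\paragraph{Projections and Random Measures.}
A distribution is determined by all its one-dimensional projections \citep{CW}. Uniqueness fails when the directions lie in an algebraic hypersurface \citep{BMR}; see \citet{Stability} for recent stability estimates under restricted directions. Our data amount to the projections along vectors with at most $K$ distinct coordinates, so the failure of \emph{exact} identification for $K<N$ is an instance of this known phenomenon. In the other direction, the law of an atomless random measure is determined by the laws of the masses of single sets \citep{Kallenberg}, which in our terms means that two answers suffice. \citet{Lin} and \citet{BMMU} study related uniqueness questions for exchangeable sequences and random partitions. Our contribution is the size of the failure as a function of $N$ and $K$. We know of no earlier result that gives this rate, or that decides whether the ambiguity vanishes uniformly in $N$ as $K$ grows.

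\paragraph{Tools.}
The lower bound uses the standard construction of limited independence from linear codes \citep{ABI}. The upper bound combines a randomized logarithmic scale, in the spirit of approximate counting \citep{Morris}, with the Fej\'er--Korovkin kernel \citep{Korovkin}. Damped trigonometric densities like the one we use appear in work on matrix-exponential distributions \citep{HHT}. The degree bound behind Proposition~\ref{prop:few} is a consequence of a theorem of Kleitman and Lov\'asz \citep{Lovasz}; we include a short direct proof.

\section{Model}

The state $\omega$ lies in a finite set $\Omega$ with $|\Omega|=N\ge2$. Agents share a full-support prior $\mu_0$. An experiment $E=(S,\pi)$ consists of a finite signal set and a map $\pi:\Omega\to\Delta(S)$. In each run, the agent draws a new signal, independently given the state, and forms its posterior $\mu$ by Bayes' rule. Let $P_E^\omega$ be the distribution of $\mu$ at state $\omega$, and let $P_E:=\sum_\omega\mu_0(\omega)P_E^\omega$.

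For an integer $K\ge2$, a \emph{$K$-question} is a map $Y:\Omega\to\{1,\dots,K\}$, not necessarily onto. Each run answers one question. The requested report is
\[
\nu_Y(\mu)(l):=\sum_{\omega:\,Y(\omega)=l}\mu(\omega),\qquad l=1,\dots,K.
\]

\begin{assumption}[Obedience and Frame Invariance]
The agent reports $\nu_Y(\mu)$ when asked $Y$, and its experiment does not depend on $Y$.
\end{assumption}

Two distributions on $\Delta(\Omega)$, or more generally on $\RR_+^\Omega$, are \emph{$K$-equivalent} if $\nu_Y$ has the same distribution under both for every $K$-question $Y$. Experiments $E_1$ and $E_2$ are \emph{$K$-indistinguishable} if $P_{E_1}^\omega$ and $P_{E_2}^\omega$ are $K$-equivalent for every $\omega$. In that case $P_{E_1}$ and $P_{E_2}$ are also $K$-equivalent.

We measure differences between agents in two ways. The first is the Wasserstein distance
\[
W(P,Q):=\inf\EE\|\mu-\mu'\|_1,
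\]
where the infimum is over couplings of $\mu\sim P$ and $\mu'\sim Q$. It bounds the difference in the mean of any response that is $1$-Lipschitz in the agent's belief. The second uses payoffs. A \emph{decision problem} is a nonempty finite set of actions $\cA\subset[-1,1]^\Omega$, and its value under $E$ is
\[
V_\cA(E):=\EE_{\mu\sim P_E}\max_{u\in\cA}\langle u,\mu\rangle .
\]
The \emph{shortfall} of $E_2$ relative to $E_1$ is $\sup_\cA[V_\cA(E_1)-V_\cA(E_2)]$. It is zero exactly when $E_2$ Blackwell dominates $E_1$ \citep{Blackwell}. Since $\max_u\langle u,\cdot\rangle$ is $1$-Lipschitz,
\begin{equation}\label{eq:VW}
|V_\cA(E_1)-V_\cA(E_2)|\le W(P_{E_1},P_{E_2}).
\end{equation}
Logarithms are natural unless a base is shown.

\begin{remark}[Adaptive Observers]
Runs are independent given the state. An observer who chooses $K$-questions adaptively therefore obtains the same distribution of transcripts from any two $K$-indistinguishable agents. This remains true if the observer is told the state, and hence the correct answer to every question.
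\end{remark}

\section{Indistinguishable Agents}\label{sec:lower}

We begin with a small example in which exact identification fails.

\begin{example}\label{ex:parity}
Take four equally likely states. Agent 1's posterior is a uniformly random even permutation of $(0.1,0.2,0.3,0.4)$, and agent 2's is a uniformly random odd permutation. For each agent, the signal that induces $\mu$ has probability $\mu(\omega)/3$ at state $\omega$. Fix a true state and a binary question. Two of the other three states have the same answer. Exchanging them reverses the parity of the posterior without changing its probability at the true state or its report. The agents are therefore $2$-indistinguishable.

Now let the actions be the even permutations of $(\frac14,\frac24,\frac34,1)$. Agent 1 can always match the order of the payoffs to the order of its beliefs and earns $0.75$. Agent 2 must misorder a pair and earns $0.725$.
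\end{example}

The same parity argument works for any $K$ on $K+2$ states. Its effect fades quickly, however, because exchanging the two closest probabilities moves a posterior by only $O(K^{-2})$. The next result shows that on a large state space the effect need not fade.

\begin{theorem}[Indistinguishable Agents]\label{thm:lower}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $2\le K\le N^{1/7}$, and let the prior be uniform. Then there exist $K$-indistinguishable finite experiments $E_1,E_2$ with strictly positive likelihoods, and a decision problem $\cA$, such that
\[
W(P_{E_1},P_{E_2})\ge c\,\alpha(N,K)
\qquad\text{and}\qquad
V_\cA(E_1)-V_\cA(E_2)\ge c\,\alpha(N,K)^2 .
\]
\end{theorem}
\begin{proof}
See Appendices~\ref{app:diagonal}--\ref{app:lower}.
\end{proof}

We divide about half of the states into $R$ blocks, where $R$ is a large constant multiple of $K$. Within block $j$, the histogram of posterior probabilities contains an oscillation at its own frequency $a_j$. The sign of this oscillation is a noisy record of a bit $y_j$. The characteristic function of a report on a $K$-question involves only $K$ frequencies at a time, and we arrange for it to be a polynomial of degree at most $K$ in the bits. Agent 2's bits are independent. Agent 1's bits come from a small code in which any $K+1$ bits are independent, the extra bit being needed to condition on the true state. The reports then agree, although agent 1's posterior is correlated with a codeword and agent 2's typically is not.

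The main difficulty is to make the reports agree exactly, since every oscillation responds a little to almost every frequency. Lemma~\ref{lem:diagonal} cancels these responses by adding noise whose density is a determinant. The rate comes from the spacing of the frequencies. There is room for them to span a ratio $N^{\Theta(1)}$, so neighbors can differ by a factor $e^{\Theta(\alpha)}$. An oscillation needs about $1/\alpha$ periods to be separated from its neighbors, and reversing its sign then moves probabilities by a fraction $\alpha$ of their size.

\begin{remark}[One Fixed State]
Couplings can be mixed across states, so $W(P_{E_1},P_{E_2})\le\sum_\omega\mu_0(\omega)W(P_{E_1}^\omega,P_{E_2}^\omega)$. The distance bound in Theorem~\ref{thm:lower} therefore also holds conditional on some state.
\end{remark}

\section{Plausible Posterior Distributions}\label{sec:upper}

We next show that no construction can hide more, up to a constant factor.

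\begin{theorem}[Approximate Identification]\label{thm:upper}
There is an absolute constant $C$ such that, for all $N,K\ge2$, any two $K$-equivalent distributions $P,Q$ on $\Delta(\Omega)$ satisfy
\[
W(P,Q)\le C\,\alpha(N,K).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The reports determine the expectation of any product $\prod_\omega f_\omega(\mu(\omega))$ whose factors are combinations of the same $K$ exponentials. We design a randomized measurement of a number $x\in[0,1]$ whose outcome probabilities have this form. It resembles floating-point rounding: it selects one of $O(\log N)$ orders of magnitude and measures $x$ at that scale with relative error $O(1/m)$, using $O(m\log N)$ exponentials in all. If every coordinate of the posterior is measured independently, the reports determine the joint distribution of the results. Because the coordinates sum to one, the relative errors add up to $O(1/m)$.

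\begin{remark}[What the Observer Needs]
Theorem~\ref{thm:upper} applies to $P_E^\omega$, so reports at a single state approximately determine the distribution of full posteriors at that state. Conclusions about ex ante payoffs use reports across states. As in \citet{SW}, the observer knows the report distributions exactly. We make no claim about the number of repetitions needed to estimate them well enough.
\end{remark}

\section{Plausible and Actual Intelligence Order}\label{sec:order}

We can now say when a plausible ranking can be trusted. Say that $E_2$ \emph{$K$-plausibly dominates} $E_1$ if there are experiments $E_1',E_2'$ such that each $E_i'$ is $K$-indistinguishable from $E_i$ and $E_2'$ Blackwell dominates $E_1'$. This is the order of \citet{SW}, with one rationalization now required to fit the known prior, all states, and all $K$-questions. Let $\operatorname{Gap}(N,K)$ be the supremum of the shortfall of $E_2$ relative to $E_1$, over all full-support priors and all such pairs.

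\begin{corollary}[Logarithmic Threshold]\label{cor:order}
For all $N,K\ge2$, $\operatorname{Gap}(N,K)\le2C\alpha(N,K)$. For $N\ge N_0$ and $2\le K\le N^{1/7}$, $\operatorname{Gap}(N,K)\ge c\,\alpha(N,K)^2$. Consequently, for any sequence $K_N\ge2$, as $N\to\infty$,
\[
\operatorname{Gap}(N,K_N)\to0
\quad\Longleftrightarrow\quad
K_N/\log N\to\infty .
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} and \eqref{eq:VW} give
\[
V_\cA(E_1)\le V_\cA(E_1')+C\alpha\le V_\cA(E_2')+C\alpha\le V_\cA(E_2)+2C\alpha .
\]
For the lower bound, take the experiments of Theorem~\ref{thm:lower} and set $E_1'=E_2'=E_1$. If $K_N/\log N$ is bounded along a subsequence, then along it $\alpha$ is bounded away from zero and eventually $K_N\le N^{1/7}$.
\end{proof}

The shortfall ranges over all decision problems. For problems with a bounded number of actions, the size of the state space is irrelevant.

\begin{proposition}[Moments and Small Decision Problems]\label{prop:few}
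Two $K$-equivalent distributions on $\Delta(\Omega)$ have the same mixed moments of every total degree less than $K(K+1)/2$. If $E_1,E_2$ are $K$-indistinguishable, then every decision problem satisfies
\[
|V_\cA(E_1)-V_\cA(E_2)|\le\frac{2\sqrt{\log|\cA|}}{K}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:few}.
\end{proof}

Thus $K$-questions put to separate runs determine the joint distribution of about $K^2/2$ states sampled from the posterior of a single run. A constant payoff gap between $K$-indistinguishable agents requires a number of actions that is exponential in $K^2$.

\begin{examplectd}[ctd.]
The two ex ante posterior distributions are $3$-equivalent, since every $3$-question gives two of the four states the same answer. Their moments therefore agree through degree five. The degree-six polynomial $\prod_{\omega<\omega'}(\mu(\omega)-\mu(\omega'))$ has opposite signs on the two supports. The same argument on $K+1$ of the states shows that the degree $K(K+1)/2$ in Proposition~\ref{prop:few} is sharp whenever $N>K$.
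\end{examplectd}

\section{Future Directions}

Our bounds locate the threshold for both measures of difference. Above the threshold they give the exact order only for the Wasserstein distance, and only for $K\le N^{1/7}$. In that range the payoff gap lies between orders $\alpha^2$ and $\alpha$, and we leave its rate open. The constants in our construction are also far too weak to say anything about a particular benchmark.

A second direction is to bound the number of questions and repetitions, which would turn Theorem~\ref{thm:upper} into a statement about estimation. A third is to let the observer put follow-up questions to the same run. A fixed list of $b$ binary questions, all answered from one posterior, is a function of a single $2^b$-question. Theorem~\ref{thm:lower} therefore leaves a constant gap for $b\le\log_2\log N$. We do not know how many such questions are enough.

\appendix
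\section{Proofs}

\subsection{Hiding the Diagonal of a Random Matrix}\label{app:diagonal}

The first lemma stores $R$ bits in the diagonal of a random matrix. Any $k$ linear combinations of its rows depend on the bits only through interactions of order at most $k$.

Fix positive numbers $r_{ij}$ for $1\le i,j\le R$. Put
\[
\beta_j:=\sum_i r_{ij},\qquad B_j:=\prod_{i=1}^R[-1/r_{ij},1/r_{ij}] .
\]
We write $t_j$ for column $j$ of a matrix $t=(t_{ij})$.

\begin{lemma}[Hidden Diagonal]\label{lem:diagonal}
There are distributions $G$ and $(G_y)_{y\in\{\pm1\}^R}$ on $R\times R$ matrices with $t_j\in B_j$ for all $j$, such that:
\begin{enumerate}
\item[(i)] Under $G$, the columns are independent and have mean zero.
\item[(ii)] $\EE_{G_y}t_{ij}=\mathbf 1\{i=j\}\,y_j/\beta_j$.
\item[(iii)] For every $k$, every $A\in\CC^{k\times R}$, and all polynomials $p_1,\dots,p_R$ on $\CC^k$, the expectation $\EE_{G_y}\prod_jp_j(At_j)$ is a multilinear polynomial in $y$ of degree at most $k$. Its constant term is $\EE_G\prod_jp_j(At_j)$.
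\end{enumerate}
\end{lemma}

\begin{proof}
Under $G$, generate the columns independently as follows. Choose a row $I_j$ with $\Pr(I_j=i)=r_{ij}/\beta_j$ and an independent uniform sign $\zeta_j$. Set $t_{I_jj}=\zeta_j/r_{I_jj}$, and draw the other entries of the column independently and uniformly from their intervals. This gives (i). For a polynomial $f$ on $\RR^R$, the fundamental theorem of calculus in coordinate $i$ gives
\begin{equation}\label{eq:faces}
\EE_G\big[\zeta_j\mathbf 1\{I_j=i\}f(t_j)\big]
=\frac1{\beta_j}\,\EE_{z\sim\mathrm{Unif}(B_j)}\,\partial_if(z).
\end{equation}

Let $e_1,\dots,e_R$ be the standard basis, and define
\[
D_y:=\det\big(e_1+y_1\zeta_1e_{I_1},\ \dots,\ e_R+y_R\zeta_Re_{I_R}\big).
\]
The matrix here is $\mathrm{Id}+B$, where every column of $B$ has $\ell_1$-norm one. Hence $\mathrm{Id}+sB$ is invertible for $0\le s<1$. Its determinant is one at $s=0$, so $D_y\ge0$ by continuity.

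Take polynomials $f_1,\dots,f_R$ and multiply column $j$ of this matrix by $f_j(t_j)$. The columns are independent and the determinant is multilinear, so
\begin{equation}\label{eq:det}
\EE_G\Big[D_y\prod_jf_j(t_j)\Big]
=\det\big(\diag(d)+\Gamma\diag(y)\big)
=\sum_{J\subseteq\{1,\dots,R\}}\det(\Gamma_{J,J})\prod_{j\in J}y_j\prod_{j\notin J}d_j .
\end{equation}
Here $d_j:=\EE_Gf_j(t_j)$, and $\Gamma_{ij}$ is the quantity in \eqref{eq:faces} with $f=f_j$.

If every $f_j$ equals one, then $\Gamma=0$ and $\EE_GD_y=1$. We may therefore define $G_y$ as the distribution of $t$ after reweighting by $D_y$. Taking $f_j(t_j)=t_{ij}$ for one $j$, and all other factors equal to one, gives (ii).

For (iii), take $f_j(z)=p_j(Az)$. The chain rule gives
\[
\Gamma_{ij}=\sum_{l=1}^kA_{li}\cdot\frac1{\beta_j}\EE_{z\sim\mathrm{Unif}(B_j)}(\partial_lp_j)(Az).
\]
Thus $\Gamma$ has rank at most $k$, and every term of \eqref{eq:det} with $|J|>k$ vanishes. The term with $J=\varnothing$ is $\prod_jd_j=\EE_G\prod_jp_j(At_j)$.
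\end{proof}

\subsection{Nearly Orthogonal Oscillations}\label{app:waves}

Fix an integer $M\ge1$. For $j=1,\dots,R$, define
\[
T_j:=e^{j/M},\qquad a_j:=\frac{2\pi M}{T_j},\qquad
v_j(x):=\frac{a_j}{4M}\sin(a_jx)\,\mathbf 1_{[0,T_j]}(x).
\]
The function $v_j$ consists of $M$ full periods. Its antiderivative is $w_j(x):=\frac1{4M}(1-\cos a_jx)\mathbf 1_{[0,T_j]}(x)$. Direct integration gives
\begin{equation}\label{eq:basic}
\int v_j=0,\quad\|v_j\|_1=1,\quad\|v_j'\|_1=a_j,\quad\|w_j\|_1=\frac{\pi}{2a_j},\quad
\int v_j(x)e^{\ii a_jx}\,dx=\frac{\ii\pi}4 .
\end{equation}
From now on, set $r_{jj}:=1$ and
\[
r_{ij}:=\frac2{h^2}+\frac2Me^{-h/(2M)}\qquad\text{for }h=|i-j|\ge1 .
\]
Then $\beta_j\le1+2(\pi^2/3+4)<16$.

\begin{lemma}[Overlap]\label{lem:overlap}
For all $i,j$, the convolution $v_i*v_j$ satisfies $\|v_i*v_j\|_1^4\,e^{|i-j|/M}\le r_{ij}^2$.
\end{lemma}

\begin{proof}
For $i=j$, this follows from $\|v_j\|_1=1$. By symmetry, suppose $h=j-i\ge1$, so that $a_j/a_i=e^{-h/M}$. Write $\delta_x$ for the point mass at $x$. As distributions,
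\[
v_j''+a_j^2v_j=\frac{a_j^2}{4M}(\delta_0-\delta_{T_j}).
\]
Since $v_i''*v_j=v_i*v_j''$, it follows that
\[
(a_i^2-a_j^2)\,v_i*v_j=\frac{a_i^2}{4M}(\delta_0-\delta_{T_i})*v_j-\frac{a_j^2}{4M}(\delta_0-\delta_{T_j})*v_i .
\]
Using $\coth x\le1+1/x$, we obtain
\begin{equation}\label{eq:near}
\|v_i*v_j\|_1\le\frac{\coth(h/M)}{2M}\le\frac1{\min\{h,M\}} .
\end{equation}
Also $v_i*v_j=w_i*v_j'$, so \eqref{eq:basic} gives
\begin{equation}\label{eq:far}
\|v_i*v_j\|_1\le2e^{-h/M}.
\end{equation}
If $h\le M$, then \eqref{eq:near} bounds $\|v_i*v_j\|_1^2e^{h/(2M)}$ by $2/h^2$. If $h>M$, the product of \eqref{eq:near} and \eqref{eq:far} bounds it by $(2/M)e^{-h/(2M)}$. In both cases it is at most $r_{ij}$.
\end{proof}

We use these functions to perturb probability distributions. With exponents denoting convolution powers, let
\begin{equation}\label{eq:sigma}
\sigma_{ij}:=\frac{v_i^{*4}*v_j^{*8}}{400\,T_j},\qquad H:=12\,T_R .
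\end{equation}
Each $\sigma_{ij}$ integrates to zero. It is supported in $[0,12\max\{T_i,T_j\}]$, and $\max\{T_i,T_j\}\le T_je^{|i-j|/M}$. Lemma~\ref{lem:overlap} and $T_j\ge1$ give
\begin{equation}\label{eq:budget}
\sum_i\frac1{r_{ij}}\int|\sigma_{ij}|\le\frac{\beta_j}{400}<\frac12,
\qquad
\sum_i\frac1{r_{ij}}\int x\,|\sigma_{ij}(x)|\,dx\le\frac{12\beta_j}{400}<\frac12 .
\end{equation}
Let $\rho_j$ be the probability distribution consisting of the density $\sum_i|\sigma_{ij}|/r_{ij}$ and one atom, which carries the remaining probability and is placed so that $\rho_j$ has mean one. By \eqref{eq:budget}, this atom lies in $[0,2]$. For $t_j\in B_j$,
\[
\rho_j^t(dx):=\rho_j(dx)+\sum_it_{ij}\sigma_{ij}(x)\,dx
\]
is then a probability distribution on $[0,H]$ with mean at most $3/2$.

The next lemma supplies functions that detect the diagonal entry $t_{jj}$. Put
\[
\gamma_1:=\frac1{800\pi M},\qquad\gamma_2:=\frac1{19200\pi^2M^2},
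\]
and note that $\gamma_2\le\gamma_1\le1/4$.

\begin{lemma}[Test Functions]\label{lem:tests}
For each $q\in\{1,2\}$ and each $j$, there is a $1$-Lipschitz function $\phi_j:\RR_+\to\RR$ with $\phi_j(0)=0$, convex if $q=2$, such that
\[
\int\phi_j\sigma_{jj}\ge\frac{\gamma_q}{20},
\qquad
\Big|\sum_it_{ij}\int\phi_j\sigma_{ij}\Big|\le80\gamma_q\quad\text{for all }t_j\in B_j .
\]
\end{lemma}

\begin{proof}
For $q=1$, let $\phi_j(x):=(\cos a_jx-1)/a_j$. For $q=2$, let $\phi_j(0)=\phi_j'(0)=0$ and
\[
\phi_j''(x):=\frac{1-\cos a_jx}{12T_j}\,\mathbf 1_{[0,12T_j]}(x).
\]
Both functions are twice continuously differentiable and $1$-Lipschitz, and the second is convex. Put $\kappa:=400T_j\gamma_q$. This equals $1/a_j$ if $q=1$ and $1/(12T_ja_j^2)$ if $q=2$. In both cases $|\phi_j''|\le2\kappa a_j^2$ everywhere. On $[0,12T_j]$, the function $\phi_j$ equals $\kappa\cos a_jx$ plus a polynomial of degree at most two.

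A convolution of twelve functions of integral zero annihilates such polynomials. By \eqref{eq:basic},
\[
\int\phi_j\sigma_{jj}=\gamma_q\operatorname{Re}\,(\ii\pi/4)^{12}=\gamma_q(\pi/4)^{12}\ge\gamma_q/20 .
\]
Next, $v_i^{*4}*v_j^{*8}$ is the second derivative of $v_i^{*4}*v_j^{*6}*w_j^{*2}$. Two integrations by parts and Lemma~\ref{lem:overlap} give
\[
\Big|\int\phi_j\sigma_{ij}\Big|\le\frac{2\kappa a_j^2}{400T_j}\Big(\frac\pi{2a_j}\Big)^2\|v_i*v_j\|_1^4\le5\gamma_qr_{ij}^2 .
\]
Multiplying by $|t_{ij}|\le1/r_{ij}$ and summing over $i$ gives at most $5\gamma_q\beta_j\le80\gamma_q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We first construct two distributions of unnormalized weights $X\in\RR_+^\Omega$. We then show that they are equivalent but far apart, and turn them into finite experiments.

\emph{Step 1: Parameters.}
Fix an integer $b\ge2$ with $80\sqrt{2\log(2eb)/b}\le1/2000$. Set
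\[
k:=K+1,\qquad R:=bk,\qquad M:=\Big\lceil\frac{6R}{\log N}\Big\rceil,\qquad n:=\Big\lfloor\frac N{2R}\Big\rfloor .
\]
Then $H\le12N^{1/6}$ and
\begin{equation}\label{eq:M}
M\le\frac{1+12b}{\alpha(N,K)} .
\end{equation}
Both $R$ and $M$ are $O(N^{1/7})$, so $HRM^4=O(N^{37/42})$, with absolute implied constants. Hence there is an absolute $N_0$ such that, for $N\ge N_0$,
\begin{equation}\label{eq:n}
\frac14\le\frac{Rn}N\le\frac12,\qquad\sqrt{H/n}\le\frac{\gamma_2}{2000} .
\end{equation}

\emph{Step 2: A small code.}
Let $d$ be the least integer with $2^d\ge(eb)^k$. Choose $g_1,\dots,g_R\in\mathbb F_2^d$ in turn, so that none is a sum of at most $k-1$ earlier ones, including the empty sum. This is possible because the number of forbidden vectors is less than $\sum_{i\le k}\binom Ri\le(eb)^k$. For $z$ uniform in $\mathbb F_2^d$, put $y_j:=(-1)^{\langle g_j,z\rangle}$, and let $\cC$ be the support of $y$. Then
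\begin{equation}\label{eq:code}
\EE\prod_{j\in J}y_j=0\quad\text{for }1\le|J|\le k,
\qquad
\log|\cC|\le\frac{R\log(2eb)}b .
\end{equation}

\emph{Step 3: Weights.}
Choose disjoint blocks $U_1,\dots,U_R\subset\Omega$ of size $n$. Let $U_0$ be the set of remaining states, so that $|U_0|\ge N/2$. Given a matrix $t$, set $X_\omega=1$ on $U_0$, and draw $X_\omega\sim\rho_j^t$ independently for $\omega\in U_j$ and $j=1,\dots,R$.

Let $\mathsf P$ be the distribution of $X$ when $y$ is drawn as in Step 2 and $t\sim G_y$. Let $\mathsf Q$ be its distribution when $t\sim G$. In both cases $\EE t=0$, so
\begin{equation}\label{eq:moments}
\EE X_\omega=1,\qquad\EE X_\omega^2\le H\qquad\text{for every }\omega .
\end{equation}

\emph{Step 4: $\mathsf P$ and $\mathsf Q$ are $k$-equivalent.}
Fix a $k$-question $Y$ and $s\in\RR^k$. Let hats denote Fourier transforms, with $\hat v(s)=\int e^{\ii sx}v(x)\,dx$. Define $A\in\CC^{k\times R}$ by $A_{li}:=\hat v_i(s_l)^4$. By \eqref{eq:sigma},
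\[
\widehat{\rho_j^t}(s_l)=\hat\rho_j(s_l)+\frac{\hat v_j(s_l)^8}{400T_j}\,(At_j)_l .
\]
Therefore
\[
\EE\big[e^{\ii\langle s,\nu_Y(X)\rangle}\mid t\big]
=\prod_{\omega\in U_0}e^{\ii s_{Y(\omega)}}\prod_{j=1}^R\prod_{\omega\in U_j}\widehat{\rho_j^t}(s_{Y(\omega)})
\]
has the form $\prod_jp_j(At_j)$ for polynomials $p_j$. By Lemma~\ref{lem:diagonal}(iii), its expectation under $G_y$ is multilinear of degree at most $k$ in $y$. By \eqref{eq:code}, averaging over $y$ leaves only the constant term, which is the expectation under $G$. Thus $\nu_Y(X)$ has the same characteristic function under $\mathsf P$ and $\mathsf Q$.

\emph{Step 5: Separation.}
Fix $q\in\{1,2\}$ and take the functions $\phi_j$ of Lemma~\ref{lem:tests}. Define
\[
S_j(X):=\frac1n\sum_{\omega\in U_j}\phi_j(X_\omega)-\int\phi_j\,d\rho_j,
\qquad
\Psi(X):=\frac nN\max_{y'\in\cC}\sum_{j:\,y_j'=1}S_j(X).
\]
Let $\bar S_j:=\EE[S_j\mid t]=\sum_it_{ij}\int\phi_j\sigma_{ij}$.

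Under $\mathsf P$, bound the maximum from below by taking $y'=y$. Lemma~\ref{lem:diagonal}(ii) gives $\EE[S_j\mid y]=(y_j/\beta_j)\int\phi_j\sigma_{jj}$. Each $y_j$ equals one with probability $1/2$, so
\[
\EE_{\mathsf P}\Psi\ge\frac{Rn}N\cdot\frac12\cdot\frac1{16}\cdot\frac{\gamma_q}{20}=\frac{Rn}N\cdot\frac{\gamma_q}{640} .
\]

Under $\mathsf Q$, the $\bar S_j$ are independent, have mean zero, and satisfy $|\bar S_j|\le80\gamma_q$. By Hoeffding's lemma, the sum of any subset of them is sub-Gaussian with variance proxy $R(80\gamma_q)^2$. The expected maximum of $|\cC|$ such sums is at most
\[
80\gamma_q\sqrt{2R\log|\cC|}\le R\gamma_q/2000,
\]
by \eqref{eq:code} and the choice of $b$. Since $|\phi_j(x)|\le x$, \eqref{eq:n} and \eqref{eq:moments} also give $\EE|S_j-\bar S_j|\le\sqrt{H/n}\le\gamma_q/2000$. Hence $\EE_{\mathsf Q}\Psi\le(Rn/N)\gamma_q/1000$, and
\begin{equation}\label{eq:sep}
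\EE_{\mathsf P}\Psi-\EE_{\mathsf Q}\Psi\ge\gamma_q/8000 .
\end{equation}

\emph{Step 6: Normalization.}
Let $Z:=\|X\|_1/N$, so that $Z\ge1/2$ and $\EE Z=1$. Let $\widetilde P_1$ and $\widetilde P_2$ be the distributions of $\mu:=X/(NZ)$ under the reweighted measures $Z\,d\mathsf P$ and $Z\,d\mathsf Q$. By \eqref{eq:moments}, both have the uniform prior as their mean. They are $k$-equivalent, because $Z$ and $\nu_Y(\mu)$ are functions of $\nu_Y(X)$.

We now express $\Psi$ in terms of $\mu$. The function $\Psi$ is $(1/N)$-Lipschitz in $\ell_1$. For any nonnegative $X$ equal to one on $U_0$, it satisfies $|\Psi(X)|\le Z$, because $|\phi_j(x)|\le x$, $|\int\phi_j\,d\rho_j|\le1$, and $Rn\le|U_0|$.

Let $\mathcal G$ be the compact convex set of beliefs that are constant on $U_0$, with common value $\lambda(\mu)\ge1/(2N)$. These beliefs correspond to the weights $X=\mu/\lambda(\mu)$ with $Z=1/(N\lambda(\mu))\in[1/2,2]$. On $\mathcal G$, define
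\[
\psi(\mu):=\frac{\Psi(X)}Z=N\lambda(\mu)\,\Psi\big(\mu/\lambda(\mu)\big).
\]
Then $|\psi|\le1$. If $q=2$, then $\Psi$ is convex, and so is its perspective $\psi$.

Take $\mu,\mu'\in\mathcal G$ with $\|\mu-\mu'\|_1=\epsilon$. Since $|U_0|\ge N/2$, we have $|1/Z-1/Z'|\le2\epsilon$. Hence $|Z-Z'|\le8\epsilon$ and $\|X-X'\|_1/N=\|Z\mu-Z'\mu'\|_1\le10\epsilon$. It follows that
\[
|\psi(\mu)-\psi(\mu')|\le\frac{|\Psi(X)-\Psi(X')|}Z+|\Psi(X')|\,\Big|\frac1Z-\frac1{Z'}\Big|\le24\epsilon .
\]
Extend $\psi$ to $\RR^\Omega$ by
\[
\psi_q(\mu):=\min_{\mu'\in\mathcal G}\big\{\psi(\mu')+24\|\mu-\mu'\|_1\big\}.
\]
This extension is $24$-Lipschitz, satisfies $|\psi_q|\le49$ on $\Delta(\Omega)$, and is convex if $q=2$. Moreover,
\[
|Z\psi_q(\mu)-\Psi(X)|\le50\,Z\,\mathbf 1\{Z>2\}.
\]
Since $\EE[Z\mid t]\le3/2$, we have $Z\le8(Z-\EE[Z\mid t])^2$ whenever $Z>2$. Conditional independence and \eqref{eq:moments} give $\EE[Z\mathbf 1\{Z>2\}]\le8H/N$ under both distributions. By \eqref{eq:n}, $800H/N\le\gamma_2^2/5000\le\gamma_q/16000$. Together with \eqref{eq:sep}, this yields
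\begin{equation}\label{eq:sep2}
\int\psi_q\,d\widetilde P_1-\int\psi_q\,d\widetilde P_2\ge\frac{\gamma_q}{8000}-\frac{800H}N\ge\frac{\gamma_q}{16000} .
\end{equation}

\emph{Step 7: Finite experiments.}
Draw $\mu\sim\widetilde P_i$, and let $\hat\mu$ be the empirical distribution of $m$ independent states drawn from $\mu$. For $\eta\in(0,1)$, let $P_i$ be the distribution of $(1-\eta)\hat\mu+\eta\mu_0$. It is supported on finitely many interior beliefs and has mean $\mu_0$. Given $\mu$, the distribution of the new report on $Y$ depends only on $\nu_Y(\mu)$, so $P_1$ and $P_2$ are $k$-equivalent. The expected $\ell_1$-displacement is at most $\sqrt{N/m}+2\eta$. For large $m$ and small $\eta$, \eqref{eq:sep2} therefore gives
\begin{equation}\label{eq:sep3}
\int\psi_q\,dP_1-\int\psi_q\,dP_2\ge\frac{\gamma_q}{20000}\qquad\text{for both }q=1,2 .
\end{equation}

Let $E_i$ have one signal for each $\mu$ in the support of $P_i$, with likelihood
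\[
\pi_i(\mu\mid\omega):=N\mu(\omega)P_i(\mu)>0 .
\]
These likelihoods sum to one at each state. Signal $\mu$ induces posterior $\mu$, and $P_{E_i}=P_i$. For a $K$-question $Y$, the probability of report $\nu$ at state $\omega$ is
\[
N\,\EE_{P_i}\big[\mu(\omega)\mathbf 1\{\nu_Y(\mu)=\nu\}\big].
\]
The integrand is a function of the report on the $k$-question that refines $Y$ by giving $\omega$ its own answer. This probability is thus the same for $i=1,2$, and the experiments are $K$-indistinguishable.

\emph{Step 8: The two bounds.}
Since $\psi_1$ is $24$-Lipschitz, \eqref{eq:sep3} gives $W(P_1,P_2)\ge\gamma_1/480000$.

For each $\mu'$ in the support of $P_1$ or $P_2$, choose a subgradient $g$ of $\psi_2$ at $\mu'$. Then $\|g\|_\infty\le24$, so the action
\[
u(\omega):=\frac{g(\omega)+\psi_2(\mu')-\langle g,\mu'\rangle}{100}
\]
has payoffs in $[-1,1]$. Let $\cA$ be the finite set of these actions. By convexity, $\max_{u\in\cA}\langle u,\mu\rangle=\psi_2(\mu)/100$ on both supports. Hence $V_\cA(E_1)-V_\cA(E_2)\ge\gamma_2/(2\cdot10^6)$.

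Each $\gamma_q$ is a constant multiple of $M^{-q}$, so \eqref{eq:M} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}[Measurement with Few Exponentials]\label{lem:measure}
For integers $m,L\ge1$, there are a set $\Lambda\subset\CC$ with $|\Lambda|\le40Lm$ and a Markov kernel $x\mapsto\hat x$ from $[0,1]$ to $\RR$ such that:
\begin{enumerate}
\item[(i)] For every Borel set $B$, the function $x\mapsto\Pr(\hat x\in B\mid x)$ is a linear combination of the functions $e^{sx}$, $s\in\Lambda$.
\item[(ii)] $\EE|\hat x-x|\le92x/m+18\cdot2^{-L}$ for every $x\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Two auxiliary variables.}
Let $g(z):=e^{-z}(1-\cos z)$, and let $\xi>0$ have density proportional to $g^m$. The function $g$ is log-concave on $(0,2\pi)$ and exceeds $1/6$ at both $1$ and $2$. Hence $\int_0^\infty g^m\ge6^{-m}$. The bounds $g(z)\le2e^{-z}$ and $g(z)\le z^2/2$ give
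\begin{equation}\label{eq:xi}
\Pr(\xi>\pi)\le\frac{(12e^{-\pi})^m}m\le\frac1m,
\qquad
\EE\frac1\xi\le2+6^m\int_0^{1/2}\Big(\frac{z^2}2\Big)^m\frac{dz}z\le3 .
\end{equation}
On $z\ge0$, the survival function $F(z):=\Pr(\xi\ge z)$ is a linear combination of the functions $e^{(-m+\ii h)z}$ with integer $|h|\le m$.

Independently, let $\eta\in[-\pi,\pi]$ have the Fej\'er--Korovkin density
\[
J(\theta)\propto\Big|\sum_{h=0}^mc_he^{\ii h\theta}\Big|^2,\qquad c_h:=\sin\frac{(h+1)\pi}{m+2} .
\]
This is a trigonometric polynomial of degree $m$. We have $c_{-1}=c_{m+1}=0$ and $c_{h-1}+c_{h+1}=2c_h\cos\frac\pi{m+2}$, so
\[
\EE\cos\eta=\frac{\sum_hc_hc_{h+1}}{\sum_hc_h^2}=\cos\frac\pi{m+2} .
\]
Since $|\eta|\le\pi|\sin(\eta/2)|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:eta}
\EE|\eta|\le\pi\sin\frac\pi{2(m+2)}\le\frac5m .
\end{equation}

\emph{The kernel.}
Let $\ell$ be the largest integer in $\{-L,\dots,L\}$ with $2^\ell x\le\xi$. If there is none, set $\hat x:=0$. Otherwise, let $\theta\in[-\pi/2,3\pi/2)$ be congruent to $2^\ell x+\eta$ modulo $2\pi$, and set $\hat x:=2^{-\ell}\theta$.

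The first case has probability $1-F(2^{-L}x)$. In the second, the joint density of $(\ell,\theta)$ is
\[
\big[F(2^\ell x)-\mathbf 1\{\ell<L\}F(2^{\ell+1}x)\big]\,J(\theta-2^\ell x).
\]
As functions of $x$, these expressions involve the exponent $0$, the exponents $2^\ell(-m+\ii h)$ with $|h|\le2m$, and the exponents $2^\ell(-2m+\ii h)$ with $|h|\le3m$. There are at most $1+(2L+1)(10m+2)\le40Lm$ of them. Summing over $\ell$ and integrating over $\theta$ proves (i).

\emph{The error.}
By \eqref{eq:xi} and Markov's inequality, $\ell$ is undefined with probability at most $3\cdot2^{-L}$. The error is then at most one.

Suppose $\ell$ is defined, and put $z:=2^\ell x\le\xi$. If $z\le\pi$ and $|\eta|<\pi/2$, then $\theta-z=\eta$. If $z\le\pi$ and $|\eta|\ge\pi/2$, then $|\theta-z|\le3\pi/2\le3|\eta|$. If $z>\pi$, then $\xi>\pi$ and $|\theta-z|\le2z$. The maximality of $\ell$ also gives $2^{-\ell}\le2^{-L}+2x/\xi$. Therefore
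\[
|\hat x-x|\le3|\eta|\,\big(2^{-L}+2x/\xi\big)+2x\,\mathbf 1\{\xi>\pi\}.
\]
Taking expectations and using \eqref{eq:xi} and \eqref{eq:eta}, we obtain
\[
\EE|\hat x-x|\le3\cdot2^{-L}+\frac{15}m\big(2^{-L}+6x\big)+\frac{2x}m,
\]
which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $K\ge N$, one question elicits the whole posterior, so $P=Q$. Suppose $K<N$, and put $L:=\lceil2\log_2N\rceil\le5\log N$. If $K<40L$, then $\alpha\ge1/200$, and the trivial bound $W\le2$ suffices. Otherwise, apply Lemma~\ref{lem:measure} with $m:=\lfloor K/(40L)\rfloor\ge K/(80L)$, so that $|\Lambda|\le K$.

Given $\mu$, apply the kernel independently to each coordinate to obtain $\hat\mu\in\RR^\Omega$. By part (i), the conditional probability that $\hat\mu$ lies in a given product of Borel sets is a linear combination of terms
\[
\exp\Big(\sum_\omega s_\omega\mu(\omega)\Big),\qquad s_\omega\in\Lambda .
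\]
Each term is a function of the report on the $K$-question that groups states by the value of $s_\omega$. Its expectation is thus the same under $P$ and $Q$. Hence $\hat\mu$ has the same distribution under both.

By part (ii), $\EE\|\hat\mu-\mu\|_1\le92/m+18/N$ under either distribution. The triangle inequality for $W$ gives
\[
W(P,Q)\le\frac{184}m+\frac{36}N\le\frac{184\cdot80L+36}K .
\]
This is at most an absolute constant times $(\log N)/K$, which equals $\alpha$ in the present case.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:few}}\label{app:few}

\begin{proof}
We first show that a nonzero real polynomial in $n$ variables that vanishes at every point with at most $K$ distinct coordinates has degree at least $K(K+1)/2$. No such polynomial exists for $n\le K$. For $n>K$, we use induction on $n$. If the restriction to some hyperplane $s_i=s_j$ is nonzero, it has the same vanishing property in $n-1$ variables, and the induction hypothesis applies. Otherwise, every $s_i-s_j$ divides the polynomial, whose degree is then at least $\binom n2\ge K(K+1)/2$.

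Let $P,Q$ be $K$-equivalent. The polynomial $s\mapsto\EE_P\langle s,\mu\rangle^d-\EE_Q\langle s,\mu\rangle^d$ vanishes whenever $s$ has at most $K$ distinct coordinates. For $d<K(K+1)/2$, it is therefore identically zero. Comparing coefficients shows that all moments of degree $d$ agree.

Now set $m:=K(K+1)/2-1\ge K^2/2$. Draw $\mu\sim P_{E_i}$, and let $\hat\mu$ be the empirical distribution of $m$ independent states drawn from $\mu$. The distribution of $\hat\mu$ depends only on moments of degree $m$, so $\widehat V:=\EE\max_{u\in\cA}\langle u,\hat\mu\rangle$ is the same for $i=1,2$. Given $\mu$, each $\langle u,\hat\mu-\mu\rangle$ is centered and sub-Gaussian with variance proxy $1/m$. Jensen's inequality and the sub-Gaussian maximal inequality give
\[
V_\cA(E_i)\le\widehat V\le V_\cA(E_i)+\sqrt{\frac{2\log|\cA|}m},\qquad i=1,2 .
\]
Both values thus lie in an interval of length at most $2\sqrt{\log|\cA|}/K$.
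\end{proof}

\end{document}
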